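\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nullspace}{null}

\begin{document}
\title{Non-Uniform Scaling Formation Control over Dual-Entry Paths:
A Short Proof via Bidiagonal Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-uniform scaling formation control, a few leaders translate a formation and stretch it by different ratios along different axes. He and Jing showed that a Laplacian built from dual-entry paths of a bidirectional sensing graph gives maximum maneuverability if and only if the graph is 2-rooted at two leaders and the nominal configuration is non-degenerate. Under a further non-degeneracy condition, they showed that some diagonal gain makes the followers converge globally and exponentially. This article proves both results, under the same assumptions, from one bidiagonal factorization of the matrix of a path. The product of its pivots telescopes, which gives the non-degeneracy criterion. In the coordinates that it defines, the sum of squares is a Lyapunov function, which gives convergence. No determinant recurrence, disjoint-paths theorem or diagonal stabilization theorem is used, and the gains are obtained in closed form for paths of every length. A four-agent example shows that the Laplacian of the paths cannot be replaced in these statements by the sum of all constraints of the sensing graph.
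\end{abstract}

\section{Introduction}
A team of agents moving through a cluttered environment must change its shape as well as its location. Laplacian-based methods encode the admissible shapes as the null space of a matrix, so that a few leaders can steer the whole team. Complex Laplacians \cite{Lin} allow uniform scaling with two leaders. Affine formation control \cite{Zhao} allows non-uniform scaling, but needs three leaders in the plane.

He and Jing \cite{HJ} obtained non-uniform scaling with two leaders by using matrix-valued constraints. Their main theorem characterizes maximum maneuverability \cite[Theorem IV.2]{HJ}, and its companion gives global convergence \cite[Theorem V.1]{HJ}. Their proof decomposes the graph into dual-entry paths (DEPs), using pairs of disjoint paths to the roots. It evaluates the leading minors of each DEP by induction on a three-term recurrence \cite{ElM}. It then invokes a diagonal stabilization theorem \cite[Theorem 3.2]{Yu}, which goes back to Fisher and Fuller \cite{FF} and Ballantine \cite{Bal}.

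That last step supplies no formula for the gains. A separate calculation gives one for DEPs with at most two inner agents \cite[Theorem V.3]{HJ}, and longer DEPs are left to an inverse eigenvalue problem. The later articles \cite{HJ2,HJ3} avoid this problem by constructing different, positive semidefinite Laplacians. We know of no other proof of the two original theorems.

The contributions of this article are as follows.
\begin{enumerate}
\item We prove the characterization of maximum maneuverability from one factorization identity and one observation on vertex cuts; see Theorem~\ref{thm:main}.
\item From the same identity, and under the assumptions of \cite{HJ}, we prove global exponential convergence by completing a square; see Theorem~\ref{thm:conv}. The argument yields closed-form gains for DEPs of every length.
\item We make explicit which Laplacian these theorems concern. It is that of a spanning DEP-induced subgraph, as in the proofs, design procedure and simulation of \cite{HJ}. Read instead with the sum of all constraints of the sensing graph, both theorems are false; see Section~\ref{sec:disc}. The necessity of 2-rootedness holds for every weighting of the followers' constraints.
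\end{enumerate}

Several ingredients are known. The separation of the three coordinates and the block triangular form come from \cite{HJ}, and the cut argument for necessity follows \cite{Lin,HJ}. The graph decomposition is a version of Whitney's ear decomposition \cite{Whi}. The factorization is the classical reduction of order for a second-order recurrence with a known solution. Its coordinates are normalized constraints on a fan of triangles, and such a fan is used in \cite[Section 4.2]{HJ3} to add edges. Letting the gains decrease along the elimination order is the idea of \cite{FF}. What we add is the use of this factorization for both theorems, together with the explicit gains and the Lyapunov estimate.

Sections~\ref{sec:pre} and~\ref{sec:prob} fix the setting. Section~\ref{sec:man} treats maximum maneuverability, and Section~\ref{sec:ctrl} treats the control laws. Sections~\ref{sec:ex} and~\ref{sec:disc} contain examples, and Section~\ref{sec:con} concludes. The main proofs are in the Appendix and rely on none of the cited results.

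\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
The all-ones vector is $1_n$, and $\diag(s)$ is the diagonal matrix with diagonal $s$. For states and their coordinates, a double subscript denotes a difference, as in $g_{ik}=g_i-g_k$. We write $R(\theta)$ for the planar rotation by $\theta$, and
\[
\varTheta=\begin{bmatrix}R(\theta)&0\\0&1\end{bmatrix}.
\]
Empty products equal $1$.

\subsection{Graph Theory}
The sensing graph is $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge3$. An edge $(i,k)$ means that $k$ senses $i$. Throughout, $G$ is \emph{bidirectional}: $(i,k)\in E$ implies $(k,i)\in E$. For $K\subseteq V$, let $\partial K$ be the set of agents outside $K$ that are adjacent to $K$.

\begin{definition}[\cite{Lin}]
The graph $G$ is \emph{2-rooted} with roots $1,2$ if, for all $k\notin\{1,2\}$ and $v\ne k$, some path in $G-v$ joins $k$ to a root.
\end{definition}

\begin{definition}[\cite{HJ}]
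A \emph{DEP} consists of distinct agents $v_0,v_1,\dots,v_{\ell+1}$, $\ell\ge1$, and the edges by which each \emph{inner agent} $v_k$, $1\le k\le\ell$, senses $v_{k-1}$ and $v_{k+1}$. Its \emph{entry agents} are $v_0$ and $v_{\ell+1}$. A \emph{DEP-induced graph} is built from the isolated agents $1,2$ by successively attaching DEPs whose entry agents are already present and whose inner agents are new.
\end{definition}

\begin{lemma}\label{lem:graph}
The graph $G$ is 2-rooted with roots $1,2$ if and only if $|\partial K|\ge2$ for every nonempty $K\subseteq V\setminus\{1,2\}$. In that case $G$ has a spanning DEP-induced subgraph.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\section{Problem Formulation}\label{sec:prob}
Agent $k$ has a state $g_k\in\mathbb R^3$, consisting of a planar position and a yaw angle, and its input is $\dot g_k$. Agents $1,\dots,m$ are leaders, where $m<n$, and the others are followers. The stacked state $g$ splits accordingly into $g_l$ and $g_f$.

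A \emph{nominal formation} $(G,\tilde g,\theta)$ specifies a nominal state $\tilde g$ and a scaling direction $\theta$. Maneuver parameters $s,\tau\in\mathbb R^3$ define the target state
\begin{equation}\label{eq:target}
g_k^*=\varTheta\diag(s)\varTheta^\top\tilde g_k+\tau,\qquad k\in V.
\end{equation}
The target states form a linear space $\varPi$. The control objective is to drive $\delta=g-g^*$ to zero when only the leaders know $s$ and $\tau$.

\section{Maximum Maneuverability and Matrix-Valued Laplacian}\label{sec:man}
\subsection{Matrix-Valued Laplacian}
A follower $k$ that senses $i$ and $j$ can evaluate the constraint function of \cite{HJ},
\[
r_{ijk}(g)=W_{jk}g_{ik}+W_{ki}g_{jk},\qquad
W_{uv}=\diag(\varTheta^\top\tilde g_{uv})\varTheta^\top .
\]
We call $M\in\mathbb R^{3n\times3n}$ a \emph{constraint Laplacian} on $G$ if the block row of each follower $k$ is a real linear combination of these $r_{ijk}$, and the leader rows are zero. (Only follower rows are used in \cite{HJ} to determine and to control $g_f$.) We write the follower rows as $[M_{fl}\ M_{ff}]$.

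For a spanning subgraph $H$ of $G$, let $M(H)$ be the constraint Laplacian in which follower $k$ sums $r_{ijk}$ over all pairs $i<j$ that it senses in $H$. If $\mathcal L$ is DEP-induced, then $M(\mathcal L)$ has exactly one constraint for each follower.

Fix one of the three coordinates. Let $a_k$ and $z_k$ denote that coordinate of $\varTheta^\top\tilde g_k$ and of $\varTheta^\top g_k$, respectively. The corresponding coordinate of $r_{ijk}(g)$ is
\begin{equation}\label{eq:scalar}
a_{jk}z_{ik}+a_{ki}z_{jk}.
\end{equation}
Thus $M$ splits into three scalar $n\times n$ matrices, and $M_{ff}$ is non-singular exactly when their three follower blocks are. Expression \eqref{eq:scalar} changes sign when $i$ and $j$ are exchanged, and it vanishes at $z=1_n$ and $z=a$. By \eqref{eq:target}, $g\in\varPi$ means that $z\in\operatorname{span}\{1_n,a\}$ in each coordinate. Hence $\varPi\subseteq\nullspace(M)$.

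\subsection{Maximum Maneuverability}
\begin{definition}[\cite{HJ}]
A nominal formation achieves \emph{maximum maneuverability} with $M$ if
\begin{itemize}
\item[(a)] $\nullspace(M)=\varPi$;
\item[(b)] the map $(s,\tau)\mapsto g_l^*$ is injective;
\item[(c)] for every $g_l$, exactly one $g_f$ satisfies $Mg=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:alg}
A constraint Laplacian $M$ gives maximum maneuverability if and only if $m=2$, $a_1\ne a_2$ in each coordinate, and $M_{ff}$ is non-singular.
\end{lemma}
\begin{proof}
Condition (c) says that $M_{ff}$ is non-singular, and then $\dim\nullspace(M)=3m$. Condition (b) says that in no coordinate is $a$ constant on the leaders, and then $\dim\varPi=6$. Since $\varPi\subseteq\nullspace(M)$, condition (a) now says that $m=2$.
\end{proof}

\subsection{Sensing Graphs for Maximum Maneuverability}
Let $\mathcal L$ be a spanning DEP-induced subgraph of $G$. For a DEP $v_0,\dots,v_{\ell+1}$ of $\mathcal L$ and a fixed coordinate, put
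\begin{equation}\label{eq:xd}
x_k=a_{v_k}-a_{v_0},\qquad d_k=x_k-x_{k-1}.
\end{equation}

\begin{assumption}[{\cite[Assumption IV.1]{HJ}}]\label{ass:rank}
For every DEP of $\mathcal L$ and every coordinate, $x_{\ell+1}\,d_2\cdots d_\ell\ne0$.
\end{assumption}

In words, the two entry agents differ in every coordinate, and so do consecutive inner agents.

\begin{theorem}\label{thm:main}
Let $(G,\tilde g,\theta)$ be a nominal formation with $G$ bidirectional.
\begin{itemize}
\item[(a)] If some constraint Laplacian on $G$ gives maximum maneuverability, then there are exactly two leaders and $G$ is 2-rooted with them as roots.
\item[(b)] If $G$ is 2-rooted with its two roots as the leaders, then it has a spanning DEP-induced subgraph. For every such subgraph $\mathcal L$, the Laplacian $M(\mathcal L)$ gives maximum maneuverability if and only if Assumption~\ref{ass:rank} holds.
\end{itemize}
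\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Together, (a) and (b) give \cite[Theorem IV.2]{HJ}: the Laplacian of a spanning DEP-induced subgraph gives maximum maneuverability exactly when $G$ is 2-rooted at the two leaders and Assumption~\ref{ass:rank} holds. If the agents differ pairwise in every coordinate, the assumption is automatic. In that case some constraint Laplacian gives maximum maneuverability exactly when $G$ is 2-rooted at the two leaders.
\end{remark}

\section{Formation Maneuver Control}\label{sec:ctrl}
In this section the leaders are $1$ and $2$, $\mathcal L$ is a spanning DEP-induced subgraph of $G$, and $M=M(\mathcal L)$. Both control laws are those of \cite{HJ}.

\begin{assumption}[{\cite[Assumption V.1]{HJ}}]\label{ass:stab}
For every DEP of $\mathcal L$ and every coordinate, $x_2\cdots x_\ell\ne0$.
\end{assumption}

\begin{assumption}[{\cite[Assumption V.2]{HJ}}]\label{ass:move}
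If a follower senses $i$ and $j\ne i$ in $\mathcal L$, then $a_i\ne a_j$ in every coordinate.
\end{assumption}

\subsection{Distributed Formation Maneuver Control Laws}
\subsubsection{Stationary Leaders}
Let $s,\tau$ be constant and $g_l=g_l^*$. Each follower $k$ applies
\begin{equation}\label{eq:law1}
\dot g_k=-\varTheta D_k(Mg)_k,
\end{equation}
where $D_k\in\mathbb R^{3\times3}$ is diagonal.

\begin{theorem}\label{thm:conv}
Let $M=M(\mathcal L)$, let Assumptions~\ref{ass:rank} and~\ref{ass:stab} hold, and take the gains \eqref{eq:gain} below. Under \eqref{eq:law1}, every eigenvalue of the follower error dynamics has real part at most $-1/2$. In particular, $\delta_f$ converges to zero globally and exponentially.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\subsubsection{Moving Leaders}
Let $s(t),\tau(t)$ be continuously differentiable, and let $k_l,k_f>0$. The leaders apply $\dot g_l=\dot g_l^*-k_l\delta_l$. A follower $k$ that senses $i$ and $j$ in $\mathcal L$ applies
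\begin{equation}\label{eq:law2}
\dot g_k=W_{ji}^{-1}\bigl[W_{jk}(k_fg_{ik}+\dot g_i)+W_{ki}(k_fg_{jk}+\dot g_j)\bigr].
\end{equation}
The inverse exists under Assumption~\ref{ass:move}. As in \cite[Theorem V.2]{HJ}, convergence follows directly from the non-singularity of $M_{ff}$.

\begin{theorem}
Under Assumptions~\ref{ass:rank} and~\ref{ass:move}, this control law makes $\delta$ converge to zero globally and exponentially.
\end{theorem}
\begin{proof}
Since $W_{ji}=W_{jk}+W_{ki}$, the equations \eqref{eq:law2} say that $M(\dot g+k_fg)=0$. They determine $\dot g_f$, because $M_{ff}$ is non-singular by Appendix~\ref{app:main}. Hence $M\delta=Mg$ decays as $e^{-k_ft}$, and $\delta_l$ decays as $e^{-k_lt}$. Finally, $\delta_f=M_{ff}^{-1}\bigl((M\delta)_f-M_{fl}\delta_l\bigr)$.
\end{proof}

\subsection{Design of the Diagonal Stabilizing Matrix}
Fix a DEP and a coordinate. With the notation \eqref{eq:xd}, put $c_0=0$ and
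\begin{equation}\label{eq:piv}
c_k=\frac{x_k}{x_{k+1}}\quad(1\le k\le\ell),\qquad
\rho_1=x_2,\qquad
\rho_k=\frac{d_kx_{k+1}}{x_k}\quad(2\le k\le\ell).
\end{equation}
Under Assumptions~\ref{ass:rank} and~\ref{ass:stab}, these numbers are defined and every $\rho_k$ is nonzero. Put $b_k=d_{k+1}/\rho_k$. The entry of $D_{v_k}$ for this coordinate is
\begin{equation}\label{eq:gain}
\epsilon_k\frac{\mu_k}{\rho_k},\qquad
\mu_k=\prod_{q=k+1}^{\ell}\bigl(1+b_q^2+c_{q-1}^2\bigr).
\end{equation}
Here $\epsilon_k=1$ if $v_{k+1}<v_{k-1}$, and $\epsilon_k=-1$ otherwise. This sign only compensates for the convention $i<j$ in $M(\mathcal L)$.

\begin{remark}
Formula \eqref{eq:gain} uses the data of one DEP, takes $O(\ell)$ arithmetic operations, and holds for every $\ell$. It covers the cases $d_1=0$ and $d_{\ell+1}=0$, which the assumptions allow. The weights $\mu_k$ can grow exponentially with $\ell$, and we do not claim that they are the smallest possible.
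\end{remark}

\section{A Worked Example}\label{sec:ex}
Take a DEP with $\ell=3$ and $(x_0,\dots,x_4)=(0,1,-1,1,-1)$ in one coordinate. Then $\rho=(-1,2,-2)$, $b_2=b_3=1$, $c_1=c_2=-1$ and $\mu=(9,3,1)$. The matrix $T$ of the DEP, defined in \eqref{eq:T}, and its rescaling are
\[
T=\begin{bmatrix}-1&-1&0\\-2&0&2\\0&2&0\end{bmatrix},\qquad
\diag\bigl(-9,\tfrac32,-\tfrac12\bigr)\,T=
\begin{bmatrix}9&9&0\\-3&0&3\\0&-1&0\end{bmatrix}.
\]
The closed-loop matrix is the negative of the latter. Its characteristic polynomial is $\lambda^3+9\lambda^2+30\lambda+27$, which is Hurwitz because $9\cdot30>27$.

\section{Discussion of the Choice of Laplacian}\label{sec:disc}
The Laplacian in \cite[Eq.~(10)]{HJ} is defined for any graph, while the block triangular form used in the proofs there is that of $M(\mathcal L)$. The following example shows that the distinction matters.

Let $G$ have leaders $1,2$ and bidirectional edges $\{1,3\}$, $\{1,4\}$, $\{2,4\}$, $\{3,4\}$. It is 2-rooted and has exactly two spanning DEP-induced subgraphs.
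\begin{itemize}
\item $\mathcal L'$ is the single DEP $1,3,4,2$. Assumption~\ref{ass:rank} reads $a_{21}a_{43}\ne0$.
\item $\mathcal L''$ is the DEP $1,4,2$ followed by the DEP $1,3,4$. Assumption~\ref{ass:rank} reads $a_{21}a_{41}\ne0$.
\end{itemize}
The follower rows of $M(G)$ are $r_{143}$ and $r_{124}+r_{134}+r_{234}$. By \eqref{eq:scalar}, its scalar follower block is
\[
\begin{bmatrix}-a_{41}&a_{31}\\a_{41}+a_{42}&-2a_{31}\end{bmatrix},
\qquad\text{with determinant }a_{21}a_{31}.
\]

First let the three vectors $a$ be $(0,1,0,2)$, $(0,1,2,3)$ and $(0,1,2,3)$. Assumptions~\ref{ass:rank} and~\ref{ass:stab} hold for both subgraphs, but the follower block of $M(G)$ is singular. So $M(G)$ does not give maximum maneuverability, and no gains stabilize it.

Next let them be $(0,1,2,0)$, $(0,1,2,2)$ and $(0,1,2,3)$. Now $M(G)$ gives maximum maneuverability by Lemma~\ref{lem:alg}, although Assumption~\ref{ass:rank} fails for both subgraphs. For $M(G)$, the assumption is therefore neither sufficient nor necessary.

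\section{Conclusion}\label{sec:con}
For the Laplacian of a DEP-induced graph, the maneuverability and convergence theorems of \cite{HJ} both follow from the identity \eqref{eq:LU}. Taking its determinant gives the non-degeneracy criterion. Completing a square in its coordinates gives convergence, with explicit gains, under the original assumptions.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
Suppose that a nonempty set $K$ contains no root and that $|\partial K|\le1$. Choose $v\notin K$ with $\partial K\subseteq\{v\}$. Removing $v$ cuts $K$ off from the roots. Conversely, if removing $v$ cuts an agent off from the roots, then its component $K$ in $G-v$ contains no root and $\partial K\subseteq\{v\}$. This proves the equivalence.

Now let $G$ be 2-rooted, and suppose that a DEP-induced subgraph has been built on $S\ne V$, starting from $S=\{1,2\}$. Let $K$ be a component of $G-S$. Then $\partial K\subseteq S$ contains distinct agents $i,j$. Since $K$ is connected, it contains a path, possibly a single agent, from a neighbor of $i$ to a neighbor of $j$. Attach this path as a DEP with entry agents $i,j$, and repeat. \hfill$\blacksquare$

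\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a DEP and a coordinate, and write $z_k$ for $z_{v_k}$. Expression \eqref{eq:scalar} at agent $v_k$, with $(i,j)=(v_{k+1},v_{k-1})$, is
\begin{equation}\label{eq:T}
(Tz)_k=-d_{k+1}z_{k-1}+(d_k+d_{k+1})z_k-d_kz_{k+1},\qquad 1\le k\le\ell.
\end{equation}
With $z_0=z_{\ell+1}=0$, this defines an $\ell\times\ell$ matrix $T$.

\begin{lemma}\label{lem:LU}
Suppose that $x_2\cdots x_{\ell+1}\ne0$. With $c_k,\rho_k$ as in \eqref{eq:piv}, put $\xi_0=0$ and $\xi_k=z_k-c_kz_{k+1}$ for $1\le k\le\ell$. Then
\begin{equation}\label{eq:LU}
(Tz)_k=\rho_k\xi_k-d_{k+1}\xi_{k-1}.
\end{equation}
Moreover, without any condition on the $x_k$,
\begin{equation}\label{eq:det}
\det T=x_{\ell+1}\,d_2\cdots d_\ell .
\end{equation}
\end{lemma}
\begin{proof}
For $k=1$, both sides of \eqref{eq:LU} equal $x_2z_1-x_1z_2$. For $k\ge2$, the coefficients of $z_{k-1}$ and $z_{k+1}$ on the right are $-d_{k+1}$ and $-\rho_kc_k=-d_k$. The coefficient of $z_k$ is
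\[
\rho_k+d_{k+1}c_{k-1}
=\frac{d_k(x_k+d_{k+1})+d_{k+1}(x_k-d_k)}{x_k}=d_k+d_{k+1}.
\]
This proves \eqref{eq:LU}. The map $z\mapsto\xi$ is triangular with unit diagonal, and $\xi\mapsto Tz$ is triangular with diagonal entries $\rho_k$. So $\det T=\rho_1\cdots\rho_\ell$, which telescopes to \eqref{eq:det}. Both sides of \eqref{eq:det} are polynomials in $x_1,\dots,x_{\ell+1}$, so it holds everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:alg}, $m=2$ and $M_{ff}$ is non-singular. Suppose that $G$ is not 2-rooted at the leaders. Lemma~\ref{lem:graph} gives a nonempty set $K$ of followers and an agent $v\notin K$ with $\partial K\subseteq\{v\}$. Fix a coordinate. The $|K|$ rows indexed by $K$ involve only the $|K|+1$ variables on $K\cup\{v\}$. If $a$ is constant on this set, these rows are zero by \eqref{eq:scalar}. Otherwise they annihilate the independent restrictions of $1_n$ and $a$, so their rank is at most $|K|-1$. In both cases $M_{ff}$ is singular, a contradiction.

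(b) A spanning $\mathcal L$ exists by Lemma~\ref{lem:graph}. Given any such $\mathcal L$, list the followers DEP by DEP in the order of attachment, and in path order within each DEP. Every entry agent is a leader or an inner agent of an earlier DEP. Hence each scalar follower block of $M(\mathcal L)$ is block lower triangular. Its diagonal blocks are the matrices $T$ of the DEPs, with row $k$ multiplied by $\epsilon_k$. By \eqref{eq:det}, $M_{ff}$ is non-singular if and only if Assumption~\ref{ass:rank} holds. That assumption also gives $a_1\ne a_2$, because the entry agents of the first DEP are the leaders. Lemma~\ref{lem:alg} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Since $Mg^*=0$ and $\delta_l=0$, the law \eqref{eq:law1} reads $\varTheta^\top\dot\delta_k=-D_k(M_{ff}\delta_f)_k$. In each coordinate this system is block triangular, as just shown, so it suffices to treat one diagonal block. By \eqref{eq:gain} and \eqref{eq:LU}, that block is
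\[
\dot z_k=-\frac{\mu_k}{\rho_k}(Tz)_k=-\mu_k(\xi_k-b_k\xi_{k-1}),\qquad 1\le k\le\ell .
\]
For all real $u,w,b,c$,
\[
2(u-bw)(u-cw)=u^2-(b^2+c^2)w^2+\bigl(u-(b+c)w\bigr)^2 .
\]
We sum by parts, using $\xi_0=\dot z_{\ell+1}=0$, and then apply this identity:
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|\xi\|^2
&=2\sum_{k=1}^{\ell}\xi_k(\dot z_k-c_k\dot z_{k+1})
 =2\sum_{k=1}^{\ell}\dot z_k(\xi_k-c_{k-1}\xi_{k-1})\\
&=-2\sum_{k=1}^{\ell}\mu_k(\xi_k-b_k\xi_{k-1})(\xi_k-c_{k-1}\xi_{k-1})\\
&\le-\sum_{k=1}^{\ell}\mu_k\bigl[\xi_k^2-(b_k^2+c_{k-1}^2)\xi_{k-1}^2\bigr].
\end{align*}
In the last sum, the coefficient of $\xi_\ell^2$ is $\mu_\ell=1$. For $k<\ell$, the coefficient of $\xi_k^2$ is
\[
\mu_k-\mu_{k+1}(b_{k+1}^2+c_k^2)=\mu_{k+1}\ge1 .
\]
Thus $\frac{\mathrm d}{\mathrm dt}\|\xi\|^2\le-\|\xi\|^2$. Since $z\mapsto\xi$ is invertible, every solution of the block is $O(e^{-t/2})$, so its eigenvalues have real part at most $-1/2$. The eigenvalues of the whole error system are those of its diagonal blocks. \hfill$\blacksquare$

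\begin{thebibliography}{10}
\bibitem{Lin} Z.~Lin, L.~Wang, Z.~Han, and M.~Fu, ``Distributed formation control of multi-agent systems using complex Laplacian,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~7, pp.~1765--1777, 2014.

\bibitem{Zhao} S.~Zhao, ``Affine formation maneuver control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~12, pp.~4140--4155, 2018.

\bibitem{HJ} T.~He and G.~Jing, ``Distributed non-uniform scaling control of multi-agent formation via matrix-valued constraints,'' arXiv:2508.02289, 2025.

\bibitem{ElM} M.~E.~A. El-Mikkawy, ``On the inverse of a general tridiagonal matrix,'' \emph{Appl. Math. Comput.}, vol.~150, no.~3, pp.~669--679, 2004.

\bibitem{Yu} C.~Yu, B.~D.~O. Anderson, S.~Dasgupta, and B.~Fidan, ``Control of minimally persistent formations in the plane,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~1, pp.~206--233, 2009.

\bibitem{FF} M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp.~417--425, 1958.

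\bibitem{Bal} C.~S. Ballantine, ``Stabilization by a diagonal matrix,'' \emph{Proc. Amer. Math. Soc.}, vol.~25, pp.~728--734, 1970.

\bibitem{HJ2} T.~He and G.~Jing, ``Distributed non-uniform scaling control of multi-agent formation with dynamic agent joining,'' arXiv:2605.29191, 2026.

\bibitem{HJ3} T.~He and G.~Jing, ``Laplacian spectral shaping for non-uniform scaling formation control of open multi-agent systems,'' arXiv:2607.16709, 2026.

\bibitem{Whi} H.~Whitney, ``Non-separable and planar graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~34, pp.~339--362, 1932.
\end{thebibliography}
\end{document}
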